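# Boundary localization transition in critical 1D systems with long-range hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical power-law random banded matrix (PRBM) model on a half-line is studied rigorously, for real or complex Gaussian entries, bandwidth $b$, and reflection parameter $p\ge-1$. Although $p$ drops out in the bulk, it changes the spectral type. At $p=-1$ we prove an Anderson transition in $b$: the whole spectrum is pure point for small $b$, while for large $b$ it is purely continuous inside the semicircle band, away from the band edges. For $p>-1$ there are no eigenvalues at any $b$. We also prove that, at fixed small $b$, the growth exponent of the wave function at the boundary is positive for $p>-1$ and tends to zero as $p\downarrow-1$. This exponent is therefore not determined by the bulk.

## I. INTRODUCTION

Wave functions at an Anderson transition [1] are multifractal [2], and near a boundary they have their own set of exponents [3]. A basic question is how much of this boundary behavior is fixed by the bulk. In the two-dimensional symplectic class, for instance, simulations find two sets of boundary exponents for one bulk critical point [4].

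The question is particularly sharp for the PRBM model [5], a chain with random hopping amplitudes of size $b/r$ that is expected to be critical at every $b$. Mildenberger, Subramaniam, Narayanan, Evers, Gruzberg, and Mirlin [6] placed it on a half-line and gave reflected hops a weight $p>-1$. From the $\sigma$ model, Levitov's resonance renormalization [7], and simulations, they concluded that the surface exponents vary with $p$. Their small-$b$ exponents vanish at the endpoint $p=-1$, which they did not consider.

Here we prove a dependence on $p$, and show that at the endpoint the boundary has a much stronger effect. For small $b$ it localizes every state of the half-line, including those far from the boundary. For large $b$ it fails to localize the states inside the band. A localization transition thus occurs along the line of bulk critical points.

The mechanism is as follows. At $p=-1$ the amplitude of a hop from $x$ to $y\gg x$ is of order $bx^{1/2}y^{-3/2}$. A state at scale $x$ therefore has only $O(b)$ resonant partners at larger scales when $b\ll1$, and chains of resonances terminate. When $b\gg1$, hops that multiply the distance from the boundary by $\sqrt b$ are resonant, and the chains continue forever.

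Earlier rigorous methods do not reach this problem. The fractional moment method [8] and recent localization theorems for power-law hopping [9] treat summable amplitudes, whereas our bulk amplitudes are not summable. For the complex PRBM model at criticality, Fan, Yang, and Yin [10] prove that the localization length exceeds any fixed power of a large bandwidth. We need the infinite system at fixed $b$. The closest analogue of our transition is that of Delyon, Simon, and Souillard [11], where the hopping is between nearest neighbors and the disorder decays at infinity.

We use the Simon–Wolff criterion [12] and the eigenvalue counting bounds of Ref. [13]. Lemma 2 is a version of the weak-$L^1$ bounds of Ref. [14]. The counting in Lemma 6 is in the spirit of Ref. [15], and Lemma 1 adapts the zero–one arguments of Ref. [16].

Section II states the results. Section III develops estimates for blocks of the Green function. Section IV treats $b\gg1$, $b\ll1$, and arbitrary $b$ in turn, and Sec. V concludes.

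## II. MODEL AND RESULTS

Let $H$ be a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix indexed by $x,y\ge1$. Its entries are centered Gaussians, independent up to symmetry and circular off the diagonal if $\beta=2$, with

$$\mathbb E|H_{xy}|^2=J_{xy}=f(x-y)+pf(x+y),\qquad f(r)=\frac1{1+r^2/b^2}.\tag{1}$$

This is the model of Ref. [6] without the mirror site $0$, which decouples at $p=-1$. With $q=1+p\ge0$,

$$J_{xy}=\frac{4b^2xy}{[b^2+(x-y)^2][b^2+(x+y)^2]}+qf(x+y).\tag{2}$$

Almost surely (a.s.), $H$ is essentially self-adjoint and has spectrum $\mathbb R$ (Sec. III A). Let $G(z)=(H-z)^{-1}$. If $\operatorname{Im}G_{11}(E+i0)=0$, define the boundary exponent

$$\zeta(E)=\limsup_{M=2^n\to\infty}\frac{\ln\sum_{M\le x<2M}|G_{x1}(E+i0)|^2}{\ln M}.\tag{3}$$

Otherwise assign the metallic value $\zeta(E)=1$. For almost every (a.e.) $E$, the exponent is nonrandom.

A negative $\zeta$ describes a bound state. If $\zeta>0$, the wave function $G_{x1}$, normalized on $L$ sites, has intensity about $L^{-\zeta}$ at the boundary. Thus $\zeta$ plays the role of the surface information dimension, although we do not prove that it equals the one defined through averaged moments.

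**Theorem 1 ($b\gg1$).** *Fix $p\ge-1$ and $0<\varepsilon<1$, and let $b\ge b_1(p,\varepsilon)$. Then $\zeta(E)\ge1-\varepsilon$ for a.e. $|E|\le2(1-\varepsilon)\sqrt{\pi b}$, and a.s. $H$ has no eigenvalue in this interval.*

**Theorem 2 ($b\ll1$).** *There are absolute constants $b_0,C>0$ such that the following hold if $b\sqrt{2+p}\le b_0$.*

*(a) If $p=-1$, then $H$ a.s. has pure point spectrum, and $\zeta(E)\le-1+Cb^{1/5}$ for a.e. $E$. For every bounded interval $\Delta$,*

$$\mathbb E\sup_t\sum_{x\ge M}|\langle e_x,e^{-itH}1_\Delta(H)e_1\rangle|^2\le C|\Delta|M^{-1/12}.\tag{4}$$

*(b) If $p>-1$, the spectrum is a.s. singular, and $\zeta(E)\le C(b\sqrt{1+p})^{1/5}$ for a.e. $E$.*

**Theorem 3 (any $b>0$).** *If $p=-1$, then $\zeta(E)\ge-1$ for a.e. $E$. If $p>-1$, then $\zeta(E)>0$ for a.e. $E$, and a.s. $H$ has no eigenvalues.*

Theorems 1 and 2(a) give the transition at $p=-1$. Theorems 2(b) and 3 show that, at fixed small $b$, the exponent takes infinitely many positive values as $p\downarrow-1$.

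## III. GREEN FUNCTION ON BLOCKS

We write $P_I$ for the projection on a set $I$ of sites and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants $C,c>0$ may change from line to line.

### A. Infinite volume

Let $\chi_M$ equal $1$ on $[1,M]$ and decrease linearly to $0$ at $2M$. Then $\mathbb E\|[\chi_M,H]\|_2^2$ is bounded in $M$. By Fatou's lemma the commutators are a.s. bounded along a subsequence, and they tend to zero entrywise. If $H^*v=\pm iv$, then $2\langle v,\chi_Mv\rangle=|\langle v,[\chi_M,H]v\rangle|$, so $v=0$. Hence $H$ is essentially self-adjoint on finitely supported vectors, and its restrictions to $[1,L]$ converge to it in the strong resolvent sense.

For any $E$ and $\varepsilon>0$, the probability that $\|(H-E)e_x\|<\varepsilon$ is bounded below in $x$. By Kolmogorov's law this happens infinitely often a.s., so the spectrum is $\mathbb R$.

**Lemma 1.** *For a.e. $E$:*

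*(i) Each of the properties $\operatorname{Im}G_{xx}(E+i0)=0$ and $\sup_{\eta>0}\|G(E+i\eta)e_x\|<\infty$ a.s. holds for all $x$ or for none.*

*(ii) The first property has probability $0$ or $1$, and $\zeta(E)$ is nonrandom.*

*(iii) If that probability is $1$, the Green functions of $[1,L]$ at the real energy $E$ converge a.s. to $G(E+i0)$, entrywise along a subsequence.*

*Proof.* For a.e. $E$, all boundary values $G_{xy}$ are a.s. finite and nonzero. Adding a real $\delta$ to $H_{xy}$ and $H_{yx}$, $x\neq y$, gives a resolvent with

$$G^\delta e_x=(1-\delta G^\delta_{yx})Ge_x-\delta G^\delta_{xx}Ge_y.$$

Since $\operatorname{Im}G_{xx}=\eta\|Ge_x\|^2$, both properties are bounds on $\|Ge_x\|$ as $\eta\downarrow0$. By Fubini's theorem, if one holds for $x$, it a.s. persists for a set of $\delta$ of positive measure. The identity transfers it to $y$, proving (i).

Now vary any one real Gaussian coordinate. A Hermitian $G(E+i0)$ remains Hermitian. The vector $G^\delta e_1$ is rational in $\delta$, so it belongs to a given linear space of sequences for finitely many or for almost all $\delta$. The sequences with growth exponent at most $a$ form such a space. Kolmogorov's law gives (ii).

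For finitely supported $v$, put $F_L=\langle v,G^{[1,L]}v\rangle$. The functions $(F_L-i)/(F_L+i)$ are bounded by $1$ and converge in the upper half-plane, so their boundary values converge weakly. Where the limit has modulus $1$, they converge locally in $L^2$. Polarization and passage to a subsequence give (iii). ∎

The Simon–Wolff criterion [12] states the following. If $\sup_\eta\|G(E+i\eta)e_x\|$ is a.s. finite for a.e. $E$ in an interval, the spectral measure of $e_x$ is a.s. pure point there. If it is a.s. infinite for a.e. $E$, the measure is a.s. continuous there. Finiteness forces $\zeta\le0$, so **$\zeta>0$ a.e. on an interval excludes eigenvalues in it**.

Lower bounds on $\zeta$ may be proved in finite volume. Suppose that, for each large $n$, a non-strict inequality between finitely many entries of $G$ holds with probability at least $c$ for all large $L$. At the energies in (iii), it then holds in infinite volume for infinitely many $n$ with probability at least $c$. This suffices because $\zeta$ is nonrandom. At the remaining energies $\zeta=1$.

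### B. A priori bounds

From now on $H$ is restricted to a finite set $\Lambda$, unless stated otherwise. We fix a real $E$ and put $G_\Gamma=(H-E-i\Gamma)^{-1}$ for diagonal $\Gamma\ge0$. We write $G$ when $\Gamma=0$.

**Lemma 2.** *Let $d\ge0$ be diagonal, with $J_{xx}\ge J_0$ on its support, and put $\vartheta=2J_0^{-1/2}\operatorname{Tr}d$. Let $\mu_j$ be the eigenvalues of $d^{1/2}Gd^{1/2}$. Averaging only over $H_{xx}$, $x\in\operatorname{supp}d$, we have:*

*(a) $\mathbb E\operatorname{Im}\operatorname{Tr}dG_\Gamma\le\vartheta$;*

*(b) $\mathbb E\sum_j\mu_j^2/(t^2+\mu_j^2)\le\vartheta/t$, and hence $\mathbb P(\|d^{1/2}Gd^{1/2}\|_2>t)\le2\vartheta/t$;*

*(c) $\mathbb P(|\operatorname{Tr}dG_\Gamma|>t)\le2\vartheta/t$, also when the trace is first averaged over an independent off-diagonal part of $H$.*

*Proof.* By a limiting argument we may take $\Gamma>0$ in (a) and (c). The trace $F$, averaged or not, is holomorphic in each $H_{xx}$ in the lower half-plane, with $\operatorname{Im}F\ge0$. Let $\Psi$ be holomorphic there with $|\Psi|\le1$. Shifting the contour of $H_{xx}$ by $-i\sqrt{J_{xx}}$ gives $|\mathbb E\Psi(G_\Gamma)_{xx}|\le(e/J_{xx})^{1/2}$. Therefore

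$$|\mathbb E\Psi F|\le\vartheta.\tag{5}$$

The choice $\Psi=1$ gives (a). The choice $\Psi=it/(F+it)$ gives (c), because

$$\operatorname{Re}\frac F{F+it}\ge\tfrac12\,1_{|F|\ge t}.\tag{6}$$

Part (b) is (a) with $\Gamma=d/t$. ∎

For $b\ge2$, a *cell* is an interval of $\Lambda\cap[4b,\infty)$ with at least $b$ sites and diameter at most $2b$. Any longer interval there can be partitioned into cells.

**Lemma 3.** *If $B$ is a cell and $\Gamma\ge\eta>0$ on $B$, then*

$$\mathbb E(\operatorname{Im}\operatorname{Tr}P_BG_\Gamma)^2\le C(b+\sqrt b/\eta).\tag{7}$$

*If $d$ is a nonnegative combination of indicators of cells, then (a) and (b) hold, under the full average, with $\vartheta=Cb^{-1/2}\operatorname{Tr}d$. Part (c) holds with $\vartheta=Cb^{-1/2}\ln b\,\operatorname{Tr}d$.*

*Proof.* On a cell $J_{xy}\ge1/6$. Hence $H_{BB}$ contains an independent GOE or GUE summand $V$ with off-diagonal variance $1/12$. For any fixed $S$ of the same symmetry, Theorems 1 and 2 of Ref. [13] bound the number $\mathcal N$ of eigenvalues of $S+V$ in an interval $\Delta$:

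$$\mathbb E\mathcal N\le C\sqrt b\,|\Delta|,\qquad\mathbb E\mathcal N(\mathcal N-1)\le Cb|\Delta|^2.$$

Put $F=\operatorname{Tr}(S+V-i\eta)^{-1}$ and sum over intervals of length $\eta$. This gives $\mathbb E\operatorname{Im}F\le C\sqrt b$ and the bound (7) for $F$. It also gives $\mathbb E|F|\le C\sqrt b\ln b$ when $\eta=b^{-1/2}$.

By the Schur formula, $(G_\Gamma)_{BB}=(S+V-iS'-i\eta)^{-1}$ with $S$ and $S'\ge0$ independent of $V$. This is the average of $(S+V-\tau S'-i\eta)^{-1}$ over a standard Cauchy variable $\tau$. The three bounds therefore pass to $\operatorname{Tr}P_BG_\Gamma$, proving (7), (a), and (b).

For (c), shift all diagonal entries of a cell by $-ib^{-1/2}$. The modulus of the Gaussian density grows by a bounded factor, and the third bound yields (5). ∎

Both proofs allow a fixed real potential to be added to $H$, or the variances between different cells to be lowered.

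### C. Weak Gaussian coupling

**Lemma 4.** *Let $S$ be a fixed Hermitian matrix. Let $T$ be a centered Gaussian matrix of class $\beta$ with zero diagonal and independent entries of variances $\sigma_{xy}\le t^2\le1$. Put*

$$R=(S+T-i)^{-1},\quad m=\mathbb E_T\|R\|_2^2=\mathbb E_T\operatorname{Im}\operatorname{Tr}R,\quad\theta_y=\mathbb E_T\sum_x\sigma_{xy}R_{xx}.$$

*For any fixed matrix $R_0$ and unit vector $v$,*

$$\mathbb E_T\|(R-R_0)Tv\|^2\le C\Big[t^2\mathbb E_T\|R-R_0\|_2^2+t^4(1+m)^2+\sum_y|v_y\theta_y|^2\Big].\tag{8}$$

*Proof.* Write $T=\sum_j\xi_jT_j$ with independent standard Gaussians $\xi_j$, and put $F_j=(R-R_0)T_jv$. Two integrations by parts give the standard inequality [17]

$$\mathbb E\Big\|\sum_j(\xi_jF_j-\partial_jF_j)\Big\|^2\le\mathbb E\sum_j\|F_j\|^2+\mathbb E\sum_{j,k}\|\partial_kF_j\|^2.$$

For any matrices, $\sum_j\|XT_jY\|_2^2\le2t^2\|X\|_2^2\|Y\|_2^2$. The right side is therefore at most $2t^2\mathbb E\|R-R_0\|_2^2+4t^4\mathbb E\|R\|_2^4$.

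Next, $\sum_j\partial_jF_j=-R(\sum_jT_jRT_j)v$, and $\|R\|\le1$. The matrix in parentheses has diagonal $\sum_x\sigma_{xy}R_{xx}$, and its off-diagonal part has norm at most $t^2\|R\|_2$.

Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{Tr}XR\le2t^2\|X\|^2m$. This bounds $\mathbb E\|R\|_2^4$ by $m^2+2t^2m$, and the mean square of the $y$th diagonal entry by $|\theta_y|^2+2t^6m$. ∎

Define the mean amplitude on a set by $Y(I)=|I|^{-1/2}\|P_IGe_1\|$. The next lemma shows that amplitude is transmitted to any block that has a level near $E$.

**Lemma 5.** *Let $I,I'$ be disjoint. Suppose that Lemma 2 or 3 supplies (a)–(c) with $\vartheta=\rho\operatorname{Tr}d$ for nonnegative combinations $d$ of $P_I$ and $P_{I'}$. If $\lambda\ge4$, $0<t\le\lambda^{-3}$, and $t^2\le\rho^2|I||I'|\min_{I\times I'}J$, then*

$$\mathbb P\big(\|G_{I'I'}\|\ge\rho|I'|/\lambda,\ \ Y(I')<t\lambda^{-3}Y(I)\big)\le C\lambda^{-c},$$

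*with absolute constants.*

*Proof.* Take $d=P_I/(\rho|I|)+P_{I'}/(\rho|I'|)$, so that $\vartheta=2$. Split $H=H_0+d^{1/2}Td^{1/2}$, where $T$ is independent of $H_0$ and couples $I$ to $I'$ with constant variance $t^2$. On $I\cup I'$ put $\hat G=d^{1/2}Gd^{1/2}$ and $u=d^{1/2}Ge_1$. A subscript $0$ denotes the same objects for $H_0$.

Let $S=\hat G_0^{-1}$ and $R_0=(S-i)^{-1}$. Then $R=d^{1/2}G_dd^{1/2}$, and

$$u=u_0-\hat GTu_0,\quad\hat G=(1-i\hat G)R,\quad\hat G-\hat G_0=(1-i\hat G)(R-R_0)(1-i\hat G_0).$$

Write $X\prec X'$ if $\mathbb P(X>\lambda X')\le C\lambda^{-c}$ for all $\lambda\ge1$. This relation is preserved by sums and products. The a priori bounds give $\|\hat G\|_2,\|\hat G_0\|_2,m\prec1$. They also give $\max_y|\theta_y|\prec t^2$, since $\theta_y$ takes only two values.

Apply (8), with the zero matrix subtracted, to $u_0$ and to the columns of $R_0$. Since $R-R_0=-RTR_0$, we get $\mathbb E_T\|R-R_0\|_2^2\prec t^2$. Now apply (8) to $u_0$ with $R_0$ subtracted. Together with $\|\hat G_0Tu_0\|\prec t\|u_0\|$, these bounds give

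$$\|u-u_0\|\prec t\|u_0\|,\quad\|\hat G-\hat G_0\|\prec t,\quad\|(\hat G-\hat G_0)Tu_0\|\prec t^2\|u_0\|.\tag{9}$$

Consequently

$$P_{I'}u=P_{I'}u_0-(\hat G_0)_{I'I'}TP_Iu_0+\text{error},$$

where the norm of the error is $\prec t\|P_{I'}u_0\|+t^2\|u_0\|$. Given $H_0$, the vector $TP_Iu_0$ has independent Gaussian entries of variance $t^2\|P_Iu_0\|^2$. Project on a top singular vector of $(\hat G_0)_{I'I'}$ and use the bound on a Gaussian density. With (9), this yields

$$t\|\hat G_{I'I'}\|\,\|P_Iu\|\prec\|P_{I'}u\|+t^2\|u_0\|.$$

Outside an event of probability $C\lambda^{-c}$, we thus have $\|u_0\|\le2\|u\|$ and

$$t\|\hat G_{I'I'}\|\,\|P_Iu\|\le2\lambda\|P_{I'}u\|+2\lambda t^2\|P_Iu\|.$$

If $\|\hat G_{I'I'}\|\ge1/\lambda$, the last term is at most half the left side, and the claim follows. ∎

### D. Absence of gaps

**Lemma 6.** *Let $I$ contain $n$ disjoint sets $B$ of $\ell$ sites each, on which $J_{xx}\ge1/2$. Suppose that for each $B$ and each $|\tau|<\omega/2$,*

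$$\mathbb P\big(\|[(H-E-\tau P_I)^{-1}]_{BB}\|<\sqrt\ell/h\big)\le\delta.$$

*Then $\mathbb P(\|G_{II}\|\le1/\omega)\le2\delta+C(h,\delta)/(\omega n\sqrt\ell)$.*

*Proof.* The matrix $S=(G_{II})^{-1}$ a.s. has simple spectrum. Mark an eigenvalue $\tau\in(-\omega/2,\omega/2)$ if at least one of $(\tau-\omega/2,\tau)$ and $(\tau,\tau+\omega/2)$ contains no spectrum. At most four eigenvalues are marked. If $N_B(S)$ is the sum of $\|P_B\psi\|^2$ over their eigenvectors, then $\sum_BN_B(S)\le4$.

Put $a=h/\sqrt\ell$ and $\xi=\sum_{x\in B}H_{xx}/J_{xx}$. The event $\Omega_B=\{\xi^2\le2\ell/\delta\}$ has probability at least $1-\delta$. On it, shifting the diagonal entries of $B$ by $|\kappa|\le a$ multiplies their density by at least $c(h,\delta)$. Hence

$$\mathbb EN_B(S)\ge\frac{c(h,\delta)}{2a}\,\mathbb E\,1_{\Omega_B}\int_{-a}^aN_B(S+\kappa P_B)\,d\kappa.$$

An eigenvalue of $S+\kappa P_B$ has velocity $\|P_B\psi\|^2$. The integral is therefore at least the measure of the set of $\tau$ that occur as marked eigenvalues.

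Suppose that $S$ has no spectrum in $(-\omega,\omega)$ and that $\|[(S-\tau)^{-1}]_{BB}\|\ge1/a$. Then $\tau$ is an eigenvalue of $S+\kappa P_B$ for some $|\kappa|\le a$. Choose $\kappa$ of least modulus. All eigenvalues move in one direction and none has yet passed $\tau$, so $\tau$ is marked. Summing over $B$ gives

$$4\ge\frac{c(h,\delta)}{2a}\,n\omega\,\big[\mathbb P(\|G_{II}\|\le1/\omega)-2\delta\big].\qquad∎$$

## IV. BOUNDARY CRITICALITY AND LOCALIZATION

### A. $b\gg1$

In this subsection $\Lambda=[1,L]$, $|E|\le2(1-\varepsilon)\sqrt{\pi b}$, and constants may depend on $p$ and $\varepsilon$. We first verify the hypothesis of Lemma 6 with $h$ independent of $b$.

**Lemma 7.** *For each $\delta>0$ there is $K$ with the following property for every $b\ge2$. Let $B\subset\Lambda$ be an interval of $\lceil K^9b\rceil$ sites centered at $x_0$, and add a fixed real potential $U$ to $H$. If $x_0$ is large and $\|U\|$ is small, depending on $b$ and $K$ but not on $L$, then*

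$$\mathbb P\big(\|G_{BB}\|<\sqrt b/(2K^2)\big)\le\delta.$$

*Proof.* A small Green function would approximately solve the self-consistent Born equation, which has no real solution inside the band. We make this quantitative in four steps.

*Step 1: two quadratic forms.* Put $X=(x-x_0)/(Kb)$, define $Y$ likewise from $y$, and let $w_x=(1+X^2)^{-1}$. For a real vector $g$, write

$$F=\sum_xw_xg_x,\quad F'=\sum_xw_x^2g_x,\quad Q_v(g)=\sum_{x,y}v_xf(x-y)g_xg_y.$$

We claim that

$$Q_w(g)\ge\frac{F^2}{2(K+1)},\qquad Q_{w^2}(g)\ge\Big(\frac2K-\frac4{K^2}\Big)F'^2+\frac{FF'}{K^2}.\tag{10}$$

The kernel $f=f(x-y)=(2K)^{-1}\int e^{-|k|/K+ik(X-Y)}dk$ is positive semidefinite. With $\kappa=K^{-2}$, the relation $f\cdot(X-Y)^2=\kappa(1-f)$ gives

$$\frac{f\cdot(w_x+w_y)}{2w_xw_y}=f\cdot\Big(1-\frac\kappa2+XY\Big)+\frac\kappa2,$$

$$\frac{f\cdot(w_x^2+w_y^2)}{2w_x^2w_y^2}=\frac{(1-\kappa)f}{w_xw_y}+\frac\kappa2(X^2+Y^2)+\kappa\Big[f\cdot\Big(1-\frac\kappa2+X^2Y^2\Big)+\frac\kappa2+XY\Big].$$

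The last bracket is positive semidefinite. Put $u(k)=\sum_xw_xg_xe^{ikX}$. Then

$$Q_w\ge\frac1{4K}\int e^{-|k|/K}(|u|^2+|u'|^2)\,dk,$$

$$Q_{w^2}\ge\frac{1-\kappa}{2K}\int e^{-|k|/K}|u|^2\,dk+\kappa F'(F-F').$$

Integrating the derivative of $e^{-|k|/K}|u|^2$ over each half-line bounds $2F^2$ by $(1+1/K)$ times the first integral. The Cauchy–Schwarz inequality applied to $F'=\frac12\int e^{-|k|}u\,dk$ bounds $(4-2/K)F'^2$ by the second integral. This proves (10).

*Step 2: integration by parts.* Now let $g_x=(G_\Gamma)_{xx}$. Gaussian integration by parts in the diagonal entries of $(H+U-E-i\Gamma)G_\Gamma=1$ gives, for a smooth cutoff $\Phi$,

$$\sum_xv_x\,\mathbb E\,\Phi\Big[1+(E+i\Gamma_x-U_x)g_x+\sum_yJ_{xy}g_xg_y+1_{\beta=1}\sum_{y\ne x}J_{xy}(G_\Gamma)_{xy}^2\Big]=\sum_{x,y}v_xJ_{xy}\,\mathbb E\,(G_\Gamma)_{yx}\frac{\partial\Phi}{\partial H_{yx}}.\tag{11}$$

Let $o(1)$ denote terms that vanish as $x_0\to\infty$ and $\|U\|\to0$, uniformly in $L$. In both uses of (11) we will have, on the support of $\Phi$,

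$$v_x|g_x|\le C_{b,K}(1+|X|)^{-5/4},\qquad|g_x|\le C_{b,K}(1+|X|)^2.$$

Lemma 2(c) then gives $\mathbb E\Phi|g_y|\le C_{b,K}\ln(x_0+y)$. The reflected part $pf(x+y)$ of the term $J_{xy}g_xg_y$ thus contributes at most

$$C_{b,K}\sum_x(1+|X|)^{-5/4}\,\frac{\ln(x_0+x)}x=o(1).$$

The term with $U$ is also $o(1)$. When Lemma 3 is used below, the finitely many sites $x<4b$ contribute $o(1)$, by Lemma 2 or by $|g_x|\le1/\Gamma_x$.

*Step 3: the trace is not large.* Take $v=w$, $\Phi=1$, and $\Gamma_x=(Kb)^{-1/2}(1+|X|)^{-3/4}$. Put $F_\Gamma=\operatorname{Tr}wG_\Gamma$. Since $\Gamma_x|g_x|\le1$, the real part of (11) gives

$$\mathbb EQ_w(\operatorname{Re}g)\le|E|\,\mathbb E|\operatorname{Re}F_\Gamma|+\mathbb EQ_w(\operatorname{Im}g)+\sum_{x,y}w_xJ_{xy}\mathbb E|(G_\Gamma)_{xy}|^2+o(1).$$

Because $f*w\le Cbw$, the form $Q_w(\operatorname{Im}g)$ is at most $C\sum_{B'}w_{B'}(\operatorname{Im}\operatorname{Tr}P_{B'}G_\Gamma)^2+o(1)$. Here $B'$ runs over cells and $w_{B'}$ is the maximum of $w$ on $B'$. By (7), the mean of this sum is at most $CbK^{3/2}$.

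The next term obeys the same bound. Indeed, $J_{xy}\le C\Gamma_y/\Gamma_x$ and $\sum_y\Gamma_y|(G_\Gamma)_{xy}|^2=\operatorname{Im}g_x$, so Lemma 3 applies with weight $w/\Gamma$. Now (10) and $\mathbb E\operatorname{Im}F_\Gamma\le CK\sqrt b$ give $\mathbb E|F_\Gamma|\le C\sqrt b\,K^{5/4}$.

For $F=\operatorname{Tr}wG$, shift each $H_{xx}$ by $-i\Gamma_x$ in $\mathbb E[F/(F+it)]$. This costs a bounded factor, since $\sum_x\Gamma_x^2/J_{xx}\le C$. By (6),

$$\mathbb P(F^2>K^3b)\le CK^{-1/4}.\tag{12}$$

*Step 4: the Green function is not small.* Take $\Gamma=0$, $v=w^2$, $W=w^{1/2}Gw^{1/2}$, and

$$\Phi=\phi(\|W\|_2^2/b)\,\phi\big(F^2/(K^3b)\big),$$

where $\phi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. We have $w_x^2J_{xy}\le Cw_xw_y$. After weighting by $w^{1/2}$ on both sides, the gradients of $\|W\|_2^2$ and $F$ have Hilbert–Schmidt norms at most $C\|W\|_2^3$ and $C\|W\|_2^2$. The right side of (11) is therefore at most $Cb$.

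On the left, the extra term for $\beta=1$ is nonnegative. Also $\sum_xw_x^2/(Kb)\to\pi/2$ as $K\to\infty$. For large $K$, (10) gives, on the support of $\Phi$,

$$\sum_xw_x^2+EF'+Q_{w^2}(g)\ge\sum_xw_x^2-\frac{(|E|+\sqrt{2b/K})^2}{8/K-16/K^2}\ge\varepsilon Kb.$$

Thus $\mathbb E\Phi\le C/K$, and (12) gives $\mathbb P(\|W\|_2^2\le b)\le CK^{-1/4}$.

Put $t=\sqrt b/K^2$. By part (b) with $\vartheta=CK\sqrt b$, the event $\{\|W\|_2^2>b,\ \|W\|\le t\}$ has probability at most $2\vartheta t/b\le C/K$.

Finally, the weight $d=K^{-4}w+K^4wP_{B^c}$ has trace at most $CbK^{-3}$, and $\|W-P_BWP_B\|\le2\|d^{1/2}Gd^{1/2}\|_2$. This exceeds $t/2$ with probability at most $C/K$. Hence $\|G_{BB}\|\ge\|P_BWP_B\|\ge t/2$ with probability at least $1-CK^{-1/4}$. ∎

*Proof of Theorem 1.* Fix $\delta=\varepsilon/48$. Lemmas 6 and 7 give $\lambda_0$, independent of $b$, such that for $I=[N,2N)$, all large $N$, and all $L\ge2N$,

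$$\mathbb P\big(\|G_{II}\|\le N/(\lambda_0\sqrt b)\big)\le3\delta.\tag{13}$$

Put $a=\lfloor\sqrt b\rfloor$ and $I_n=[a^n,2a^n)$ for $n\ge n_0$, with $n_0$ large. Lemma 3 allows $\rho=Cb^{-1/2}\ln b$ in Lemma 5. By (2), for large $b$,

$$\rho^2|I_{n-j}||I_n|\min_{I_{n-j}\times I_n}J\ge c\rho^2b^2a^{-2j}\ge a^{2-2j}.$$

We may therefore use $\lambda_j=2^j\ln^2b$ and $t_j=\lambda_j^{-3}a^{1-j}$. Call $n$ good if

$$Y(I_n)\ge\lambda_j^{-6}a^{1-j}Y(I_{n-j})\quad\text{for all }1\le j\le n-n_0.$$

For large $b$, Lemma 5 and (13) show that $n$ is bad with probability at most $3\delta+C\sum_j\lambda_j^{-c}\le4\delta$.

With probability at least $1/2$, at most $8\delta n$ indices in $(n_0,n]$ are bad. Multiply the inequalities along consecutive good indices, starting from $n_0$. The last good index is at least $(1-8\delta)n$, and the numbers $j-1$ sum to at most $8\delta n$. Hence

$$\sum_{x<2a^n}|G_{x1}|^2\ge a^{(1-24\delta)n}(2\ln^2b)^{-12n}\,Y(I_{n_0})^2.$$

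By Sec. III A, $\zeta\ge1-24\delta-12\ln(2\ln^2b)/\ln a$. This exceeds $1-\varepsilon$ for large $b$, which also excludes eigenvalues. ∎

### B. $b\ll1$

We run a fractional moment expansion over blocks of all sizes. Resonances within a block are absorbed by Lemma 2, so the nonsummable bulk hopping is never summed site by site.

Put $s=1/5$ and assume that $b\sqrt{1+q}$ is small. Then $J_{xx}\ge4/5$, and all constants are absolute. A *dyadic interval* is a set $[j2^k,(j+1)2^k)$ with $j\ge1$ and $k\ge0$. Each such $I$ lies in one octave $[M_I,2M_I)$, where $M_I$ is a power of $2$. For finite $\Lambda\ni1$, define

$$Y(I,\Lambda)=|I|^{-1/2}\|P_{I\cap\Lambda}G^\Lambda e_1\|,\qquad\mathcal F(I,\Lambda)=\mathbb E\big[(\mathbb E_IY(I,\Lambda)^{2s})^{1/2}\big].$$

Here $\mathbb E_I$ averages over the rows and columns indexed by $I$. Note that $\mathbb EY^s\le\mathcal F$.

**Lemma 8.** *Set $\gamma=1-C_1b^s$ if $q=0$, and $\gamma=\frac12-C_1(b\sqrt q)^s$ if $q>0$, with $C_1$ large. Uniformly in $\Lambda$ and $E$,*

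$$\mathcal F(I,\Lambda)\le C\varphi(I)^s,\qquad\varphi(I)=(|I|/M_I)^{1/4}M_I^{-\gamma}.$$

*Proof.* We use induction on $|\Lambda|$. The case $I=\{1\}$ follows from Lemma 2, and the case $I\cap\Lambda=\emptyset$ is trivial. Otherwise put $\Lambda'=\Lambda\setminus I$ and $u=G^{\Lambda'}e_1$, so that

$$P_IG^\Lambda e_1=-P_IG^\Lambda H_{I\Lambda'}u.\tag{14}$$

*Step 1: decomposition.* Partition the complement of $I$ into the maximal dyadic intervals $B$ with $|B|\le\delta_B:=\operatorname{dist}(B,I)$. Each $B$ is an octave or satisfies $\delta_B<3|B|$. In particular, there are boundedly many of each size. For each $B$, split $I$ into the sets

$$A_k=\{x\in I:2^k\delta_B\le\operatorname{dist}(x,B)<2^{k+1}\delta_B\},\qquad k\ge0.$$

Fix a nonempty $A=A_k$. Restricting all matrices to $(I\cup B)\cap\Lambda$, put

$$d=\frac{P_I}{|I|}+\frac{P_A}{|A|}+\frac{P_B}{|B|},\qquad T=d^{-1/2}(H_{AB}+H_{BA})d^{-1/2},$$

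$\hat G=d^{1/2}G^\Lambda d^{1/2}$, and $R=d^{1/2}G^\Lambda_dd^{1/2}$. The variances of $T$ are at most $t_{AB}^2:=|A||B|\max_{A\times B}J$. By (2),

$$t_{AB}^2\le C2^{-k}b^2\,\frac{|B|\min(\delta_B,|I|)}{\delta_B^2}\Big[q+\min\Big(\frac{M_B}{M_I},\frac{M_I}{M_B}\Big)\Big]\le1.\tag{15}$$

Let $v=P_Bu/\|P_Bu\|$, omitting terms with $P_Bu=0$. From (14) and $\hat G=(1-i\hat G)R$,

$$Y(I,\Lambda)\le\sum_{A,B}Z_{AB}\,Y(B,\Lambda'),\qquad Z_{AB}=(1+\|\hat G\|)\|RTv\|.\tag{16}$$

*Step 2: one factor.* We claim that

$$\mathbb E_{I\cup B}Z_{AB}^{2s}\le Ct_{AB}^{2s}.\tag{17}$$

Since $\operatorname{Tr}d\le3$, Lemma 2 bounds $\mathbb E_{I\cup B}\|\hat G\|^{4/5}$ and $\mathbb E_{I\cup B}m$. The vector $v$ does not depend on the rows of $I$, so (8) applies with $R_0=0$. By the Jensen and Cauchy–Schwarz inequalities, it remains to prove

$$\mathbb E_{I\cup B}\Big(\sum_y|v_y\theta_y|^2\Big)^{2/5}\le Ct_{AB}^{8/5}.$$

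Khintchine's inequality bounds the integrand by $C\,\mathbb E_\epsilon|\sum_y\epsilon_y|v_y|\theta_y|^{4/5}$, with independent random signs $\epsilon_y$. This sum equals $\mathbb E_T\sum_{x\in A}c_xR_{xx}$, where $c_x=\sum_y\epsilon_y|v_y|\sigma_{xy}$ and $\mathbb E_\epsilon|c_x|\le t_{AB}^2$. Apply Lemma 2(c) to the positive and negative parts of $c_xd_x$, averaging over the diagonal on $A$. The result is at most $C\,\mathbb E_\epsilon(\sum_x|c_x|d_x)^{4/5}\le Ct_{AB}^{8/5}$. This proves (17).

*Step 3: iteration.* The factors $Y(B,\Lambda')$ do not depend on the rows of $I$. Thus (16) gives

$$(\mathbb E_IY(I,\Lambda)^{2s})^{1/2}\le\sum_{A,B}(\mathbb E_IZ_{AB}^{2s})^{1/2}\,Y(B,\Lambda')^s.$$

Take expectations and apply the Cauchy–Schwarz inequality to $\mathbb E_B$ in each term. By (17),

$$\mathcal F(I,\Lambda)\le C\sum_{A,B}t_{AB}^s\,\mathcal F(B,\Lambda').\tag{18}$$

Put $\mu=M_B/M_I$. By (15), the quantity $2^{k/2}t_{AB}\varphi(B)/\varphi(I)$ is at most a constant times the last entry in each row:

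| Range | Geometry | Bound |
|---|---|---|
| $\mu<1/8$ | $\lvert B\rvert=M_B$, $\delta_B\asymp M_I$ | $b(q+\mu)^{1/2}\mu^{1/2-\gamma}$ |
| $1/8\le\mu\le8$ | $\lvert B\rvert\asymp\delta_B$ | $b\sqrt{1+q}\,\min(\lvert B\rvert/\lvert I\rvert,\lvert I\rvert/\lvert B\rvert)^{1/4}$ |
| $\mu>8$ | $\lvert B\rvert\asymp\delta_B\asymp M_B$ | $b\sqrt{1+q}\,\mu^{-1/2}$ |

Summing the geometric series gives

$$C\sum_{A,B}\Big(\frac{t_{AB}\varphi(B)}{\varphi(I)}\Big)^s\le C'b^s\Big[(1+q)^{s/2}+\frac1{1-\gamma}+\frac{q^{s/2}}{1/2-\gamma}\Big],$$

where the last term is absent if $q=0$. For $C_1=3C'$ and small $b\sqrt{1+q}$, the right side is at most $1$. Hence (18) closes the induction. ∎

*Proof of Theorem 2.* Lemma 8 gives, for real $z$ and $M=2^n$,

$$\mathbb E\|P_{[M,2M)}G(z)e_1\|^s\le CM^{s(1/2-\gamma)}.\tag{19}$$

By subharmonicity, the same bound holds for $\operatorname{Im}z>0$. By Fatou's lemma it holds in infinite volume, and then for $z=E+i0$. The Borel–Cantelli lemma shows that the right side of (3) is at most $1-2\gamma$.

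(a) Here $\gamma\ge11/12$ for small $b$. Summing (19) and using monotonicity in $\eta$ gives $\sup_\eta\|G(E+i\eta)e_1\|<\infty$ a.s. Thus $\operatorname{Im}G_{11}(E+i0)=0$, and the bound on $\zeta$ follows. Lemma 1(i) and the Simon–Wolff criterion give pure point spectrum.

For (4), let $(E_j,\psi_j)$ be the eigenpairs on $[1,L]$ and put $r_j=\|P_{\ge M}\psi_j\|/|\psi_j(1)|$. Use the triangle inequality for the terms with $r_j\le1$ and orthogonality for the others. This gives

$$\sup_t\|P_{\ge M}e^{-itH}1_\Delta(H)e_1\|^2\le2\sum_{E_j\in\Delta}|\psi_j(1)|^2r_j^s.$$

Write $G_{11}=1/(H_{11}-\Sigma(E))$ and $r(E)=\|P_{\ge M}Ge_1\|/|G_{11}|$. Neither $\Sigma$ nor $r$ depends on $H_{11}$. Let $\nu$ be the density of $H_{11}$. Since $\partial E_j/\partial H_{11}=|\psi_j(1)|^2$, the mean of the last sum is

$$\int_\Delta\mathbb E\big[\nu(\Sigma(E))\,r(E)^s\big]\,dE\le C\int_\Delta\mathbb E\|P_{\ge M}Ge_1\|^s\,dE\le C|\Delta|M^{-1/12}.$$

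Here we used $\nu(\Sigma)\le C\int\nu(h)|h-\Sigma|^{-s}dh$ and (19). By spectral averaging, the endpoints of $\Delta$ are a.s. not eigenvalues of the infinite operator. Strong resolvent convergence and Fatou's lemma give (4).

(b) Here $\gamma>1/4$, and it remains to show that $\operatorname{Im}G_{11}(E+i0)=0$. For $u=G(E+i\eta)e_1$ in finite volume,

$$\operatorname{Im}G_{11}\le\eta\langle u,\chi_Mu\rangle+|\langle u,[\chi_M,H]u\rangle|.$$

Split the commutator according to the octave $[N,2N)$, $N\ge M$, that contains the larger index. Each piece has size at most $2N$ and independent Gaussian entries of variance at most $C/N^2$. Its mean norm is therefore at most $CN^{-1/2}$. Hölder's inequality and (19) give

$$\mathbb E(\operatorname{Im}G_{11})^{s/3}\le C(\eta M)^{s/3}+C\sum_{N=2^n\ge M}\big(N^{1/2-2\gamma}\big)^{s/3}\ln N.$$

Let $L\to\infty$, $\eta\downarrow0$, and $M\to\infty$, in this order. By Lemma 1(i), every $\operatorname{Im}G_{xx}(E+i0)$ vanishes for a.e. $E$, so the spectrum is singular. ∎

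### C. Arbitrary $b$

*Proof of Theorem 3.* Constants may now depend on $b$, $p$, and $E$. Let $\mathbf h$ be the off-diagonal part of column $x$, and let $G'$ be the Green function with site $x$ removed. Then

$$1/G_{xx}=H_{xx}-E-\langle\mathbf h,G'\mathbf h\rangle.$$

Put $d_y=J_{xy}$. Given $G'$, the quadratic form has mean $\operatorname{Tr}dG'$ and variance at most $2\|d^{1/2}G'd^{1/2}\|_2^2$. By Lemma 2, the variables $1/G_{xx}$ are tight, uniformly in $x$, $L$, and an added potential bounded by $1$.

Apply Lemma 6 with $\ell=1$ to $I'=[M,2M)$. For large $M$, it gives $\|G_{I'I'}\|\ge cM$ with probability at least $3/4$. Fix a large $\lambda$ in Lemma 5. Then $Y(I')\ge ctY(I)$ with probability at least $1/2$, for every admissible $I$ and $t$.

If $p=-1$, take $I=\{1\}$. By (2), $J_{1y}\ge cM^{-3}$ on $I'$, so $t=c/M$ is admissible. Hence $\sum_{x\in I'}|G_{x1}|^2\ge c|G_{11}|^2/M$ with probability at least $1/2$, and $\zeta\ge-1$.

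If $p>-1$, take $I=[1,M)$. Now $J\ge cM^{-2}$ on $I\times I'$, so a constant $t$ is admissible. The sums $S_n=\sum_{x<2^n}|G_{x1}|^2$ are nondecreasing. For $n\ge n_0$ they satisfy $S_{n+1}\ge(1+c)S_n$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$ this occurs at a quarter or more of the steps from $n_0$ to $n$. On that event,

$$S_n\ge(1+c)^{(n-n_0)/4}|G_{11}|^2.$$

By Sec. III A, $\zeta>0$ and there are no eigenvalues. ∎

## V. CONCLUSIONS

The bulk of the critical PRBM model determines neither the boundary exponent nor the spectral type of the half-line. At fixed small $b$, the spectrum is singular continuous for $p$ slightly above $-1$, with a positive exponent that tends to zero as $p\downarrow-1$. At $p=-1$ the exponent jumps to a value near $-1$ and the spectrum becomes pure point. Increasing $b$ along $p=-1$ destroys this localization inside the band and brings the exponent close to its metallic value.

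Several questions remain open. We have not located the transition or shown that it occurs at a single value of $b$ for each energy. We have not determined the spectral type outside the band at large $b$, or shown that the continuous spectrum at large $b$ is singular. The power $1/5$ in Theorem 2 is presumably not optimal: the resonance calculation of Ref. [6] suggests that $\zeta$ is of order $b\sqrt{1+p}$.
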